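# Beating Factor 2 on Unrelated Machines with Randomly Corrupted Predictions: A √n Threshold under Almost-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Baba, Bampis and Mitropoulos (2026) showed that an accurate predicted assignment yields a $(1+\varepsilon)$-approximation for makespan minimization on unrelated machines, $R\|C_{\max}$. In polynomial time, their algorithm repairs only constantly many mispredicted heavy jobs. We determine how many *random* errors a prediction can contain and still help. Suppose that each of the $n$ jobs of an optimal schedule is independently redrawn, with probability $\rho$, from its eligible machines uniformly at random. Fix $\gamma\in(0,1/2)$. For $\rho\le n^{-1/2-\gamma}$, we give a randomized polynomial-time algorithm that, on every instance and with high probability, achieves a constant ratio below 2 depending on $\gamma$. For $\rho\ge n^{-1/2+\gamma}$, any ratio below 2 that is achievable with the prediction is also achievable without it, which is impossible under randomized Almost-ETH. We also show that the ratio $1+\varepsilon$ survives $o(n^{1/7})$ random errors.

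## 1 Introduction

In makespan scheduling on unrelated machines, written $R\|C_{\max}$, each of $n$ jobs must be placed on one of $m$ machines. Job $j$ takes time $p_{ij}$ on machine $i$, and the largest machine load is to be minimized. Lenstra, Shmoys and Tardos (1990) gave a polynomial-time 2-approximation. Azar, Panigrahi and Vardi (2026) recently proved that no smaller constant is achievable under the Almost-Exponential Time Hypothesis (Almost-ETH). This hypothesis states that 3-SAT on $N$ variables cannot be solved in time $2^{O(N^{1-c})}$ for any $c>0$.

Predictions offer a way around such barriers. Answering a question of Antoniadis et al. (2025), Baba, Bampis and Mitropoulos (2026) obtained ratio $1+\varepsilon$ from a prediction of where the heavy jobs go. They repair $K$ errors in $(mn)^K$ times polynomial time. Beyond this budget, one further error on a long job can bring their bound back to 2. Their experiments, however, corrupt a random fraction of the predicted assignments, and a real predictor will make more errors as the instance grows. This leads to our question:

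> How much random noise can a predicted schedule contain and still let us beat the factor 2?

We show that, under randomized Almost-ETH, the answer is $n^{1/2\pm o(1)}$ errors. In our model every job has a prediction, errors are independent, and a wrong prediction is spread over the job's eligible machines. The algorithms make no assumption on the instance. Table 1 compares the guarantees.

**Table 1.** Guarantees for $R\|C_{\max}$. For random errors, the second column is the noise rate times $n$, and the upper bounds hold with probability $1-o(1)$.

| Result | Prediction errors | Ratio | Running time |
|---|---|---|---|
| Lenstra et al. | no prediction | $2$ | polynomial |
| Baba et al. | $K$ arbitrary errors on heavy jobs | $1+\varepsilon$ | $(mn)^K\cdot$ polynomial |
| Theorem B.1 | $o(n^{1/7})$ random | $1+\varepsilon$ | polynomial |
| Theorem 5.7 | $n^{1/2-\gamma}$ random | $2-\Omega_\gamma(1)$ | polynomial |
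| Corollary 6.2 | $n^{1/2+\gamma}$ random | no $2-\varepsilon$, under randomized Almost-ETH | polynomial |

Our contributions are the following.

- **An algorithm below the threshold.** At noise rate at most $n^{-1/2-\gamma}$, we beat 2 by a constant depending only on $\gamma$, with high probability. The output is a 2-approximation for every prediction.
- **A matching lower bound.** At noise rate at least $n^{-1/2+\gamma}$, the prediction can be simulated on suitably constructed instances. This reduction is unconditional. Under randomized Almost-ETH, it shows that even a predictor whose accuracy tends to 100% can be useless.
- **Near-optimality with polynomially many errors.** With $o(n^{1/7})$ expected errors, we obtain ratio $1+\varepsilon$ with high probability (Appendix B).

The exponent $1/2$ is a birthday bound. Below it, a machine that loses a sizable job is unlikely to receive a wrong one, so the job leaves a visible gap. Repair is still difficult. Polynomially many wrong jobs may pile up on one machine, correct jobs compete for their gaps, and a gap looks the same as idle time in the optimal schedule.

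Our algorithm therefore does not identify the wrong jobs. It only decides which machines may run a job of size close to the optimum. It does so through a constant number of statistical tests, and then rounds a strengthened linear program (LP).

## 2 Related work

**Scheduling with predictions.** The closest work is Baba et al. (2026). Their model is more general than ours in two respects: errors may be adversarial, and only heavy jobs need predictions. Schieber, Shachnai and Tamir (2026) study trusted advice on unrelated machines. Xefteris (2026) treats restricted assignment, with guarantees depending on the total mispredicted load. Bampis et al. (2026) ask how much noise different encodings of a schedule tolerate. They show that exact recovery from a predicted assignment is W[1]-hard in the number of adversarial errors, and they obtain positive results for an order-based encoding.

**Independent noise in other problems.** Predictions only slightly better than random improve the approximability of Max-Cut (Cohen-Addad et al., 2024) and Independent Set (Braverman et al., 2024). Our lower bound shows that makespan behaves very differently.

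**Techniques.** We use the rounding of Shmoys and Tardos (1993). Our LP inequalities are in the style of dual feasible functions for bin packing (Fekete and Schepers, 2001). We analyze them by simultaneous Diophantine approximation, a tool used in optimization by Frank and Tardos (1987). Our tests reuse one prediction adaptively. We keep them valid by randomizing their outcomes, following the use of differential privacy by Dwork et al. (2015). The tail bound comes from the symmetric-polynomial method of Schmidt, Siegel and Srinivasan (1995). The lower bound uses the standard second-moment method for likelihood ratios.

## 3 Problem setup

**Problem definition.** Processing times, also called sizes, are $p_{ij}\in\mathbb Z_{>0}\cup\{\infty\}$. The set $E_j=\{i:p_{ij}<\infty\}$ of *eligible* machines of job $j$ is nonempty, and $d_j=|E_j|$. A schedule $\sigma$ picks $\sigma(j)\in E_j$ for each job. Its makespan is $C_{\max}(\sigma)=\max_i\sum_{j:\sigma(j)=i}p_{ij}$, and $\mathrm{OPT}$ is the minimum makespan.

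**Prediction model.** Fix an instance and a schedule $\sigma$. A *$\rho$-noisy prediction* of $\sigma$ consists of independent random values $\widehat\phi(j)\in E_j\cup\{\bot\}$ such that
$$
\Pr[\widehat\phi(j)\ne\sigma(j)]\le\rho,\qquad \Pr[\widehat\phi(j)=i]\le\rho/d_j\quad\text{for all } i\in E_j\setminus\{\sigma(j)\}.
$$
Here $\bot$ means that the predictor abstains, so both false positives and false negatives are allowed. Job $j$ is *correct* if $\widehat\phi(j)=\sigma(j)$, and *wrong* otherwise.

The basic example is *uniform noise of rate $\rho$*: each job is independently redrawn, with probability $\rho$, uniformly from $E_j$. Our algorithms handle all $\rho$-noisy predictions. Our lower bound holds already for uniform noise.

All $o(1)$ terms are for $n\to\infty$ and are uniform over instances. We assume no relation between $m$ and $n$.

## 4 Algorithm

An inner layer works with a target makespan $T$, and an outer layer tries several targets. Fix $\gamma\in(0,1/2)$ and define the constants
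$$
k=\lceil 13/\gamma\rceil,\qquad \beta=\frac1{6k^3},\qquad Q=(6k^3)^{3k^2},\qquad \delta=\frac1{8k^2Q}.
$$
In Sections 4 and 5 and Appendix A we also set
$$
b=\lfloor n^{\gamma/6}\rfloor,\qquad \rho=b^{-6}n^{-1/2}.
$$
Every $n^{-1/2-\gamma}$-noisy prediction is $\rho$-noisy. We assume that $n$ is sufficiently large in terms of $\gamma$. In particular, $b^k\ge n^2$.

### 4.1 Inner layer: screening the machines

Scale the sizes so that $T=1$. Replace each prediction of size above 1 by $\bot$. Let $\widehat L_i$ be the total size of the jobs predicted on machine $i$.

**Step 1: Find where errors can accumulate.** For a machine $i$ and $s\in\{1,\frac12,\frac14,\dots\}$, the *class* $c=(i,s)$ consists of the pairs $(i,j)$ with $d_j\le\sqrt n$ and $s/2<p_{ij}\le s$. Write $s_c=s$. The class is *busy* if
$$
s_c\sum_{(i,j)\in c}\rho/d_j\ \ge\ b^{-3}.
$$
A machine is busy if it has a busy class. These notions do not depend on the prediction. Summing over classes gives
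$$
\sum_{c\text{ busy}}1/s_c\ \le\ b^3\rho n=b^{-3}\sqrt n. \tag{1}
$$
In particular, each machine has at most $1+\log_2n$ busy classes. The *class of a job* is the class containing its predicted pair, if there is one.

**Step 2: Test which jobs could move.** Give every machine $n$ *small slots*, the $u$-th of capacity $2/(bu)$. Give every non-busy machine $r$ also a *main slot* of capacity $1-\widehat L_r$. Job $j$ *fits* a slot of machine $r$ if $p_{rj}$ is at most its capacity. Fix an order of the slots that does not depend on the prediction.

Let $\mathcal A_1$ be the set of busy classes, and let $R_1$ be the set of jobs whose class is busy. For $t=1,\dots,k$, perform the following round.

1. Start with all slots empty and all jobs of $R_t$ waiting. Each slot in turn considers the waiting job of smallest size on its machine, with ties broken by index, and takes it if it fits. Taken jobs are *matched*. Let $U_t$ be the set of jobs left waiting.
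2. Call a job $j$ *exposed* if it is predicted on a machine $r$ such that $p_{rj}>1/b$, $\widehat L_r\le1$, and $r$ is eligible for some job of $R_t$. Let $X_t$ be the set of exposed jobs. Give each $c\in\mathcal A_t$ the score
$$
z_{c,t}=\frac1b+b^3s_c\sum_{(i,j)\in c:\ j\in X_t}\rho/d_j .
$$
3. Independently *retire* each $c\in\mathcal A_t$ with probability $e^{-z_{c,t}}$. Let $\mathcal A_{t+1}$ be the set of remaining classes, and let $R_{t+1}$ consist of the jobs of $U_t$ whose class remains.

The score estimates the load of wrong jobs in the class whose gap could be taken by another job. The matchings serve only as tests, and no job is moved. Computing the probabilities to polynomially many bits changes the output distribution negligibly.

**Step 3: Open or close each machine.** A job is *residual* if it was never matched. For each machine, take the residual jobs predicted on it and disregard the $k(k+1)+1$ largest. The machine is *open* if the rest have total size at most $4\delta$, and *closed* otherwise.

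**Step 4: Solve the LP.** Let $f(v)=v+\min\{v,\delta\}/k$ and $g_q(v)=\lfloor qv+\beta\rfloor$. Find $x\ge0$, supported on pairs with $p_{ij}\le1$, such that $\sum_ix_{ij}=1$ for every job and
$$
\sum_jp_{ij}x_{ij}\le1+2\delta,\qquad x_{ij}=0\ \text{ if } p_{ij}>1-3\delta\qquad(i\text{ closed}), \tag{2}
$$
$$
\sum_jf(p_{ij})x_{ij}\le1+(3k-1)\delta\qquad(i\text{ open}), \tag{3}
$$
$$
\sum_jg_q(p_{ij})x_{ij}\le q\qquad(i\text{ open},\ q=1,\dots,Q). \tag{4}
$$
If there is no such $x$, return nothing.

**Step 5: Round.** Apply Shmoys–Tardos rounding. On each machine, order the fractional mass by nonincreasing job size and cut it into consecutive groups. Every group has mass 1, except that the last may have smaller positive mass. By integrality of the bipartite matching polytope, we can assign the jobs to distinct groups in which they have positive mass. Return the resulting schedule.

### 4.2 Outer layer: choosing the target

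Compute the 2-approximate schedule of Lenstra et al., and let $B$ be its makespan. Run the inner layer for $T=(1+\delta/4)^aB/2$, with $a=0,1,\dots$, up to the first value that is at least $B$. Return the best schedule found, including the initial one. For fixed $\gamma$, the running time is polynomial.

## 5 Analysis

In Sections 5.1 and 5.2, fix a target, scaled to $T=1$, and a schedule $\sigma$ with loads $L_i\le1$. Let $\widehat\phi$ be a $\rho$-noisy prediction of $\sigma$. It remains $\rho$-noisy after oversized predictions are replaced by $\bot$.

### 5.1 Typical prediction errors

Job $j$ is *large* if $p_{\sigma(j),j}>1/b$, and *small* otherwise. A machine is *damaged* if $\sigma$ assigns it a large job that is wrong. Machines are damaged independently, each with probability at most $b\rho$.

A prediction is *regular* if at most $\sqrt n/2$ jobs are wrong, and no damaged machine is busy or has a wrong job predicted on it. Correcting wrong jobs preserves regularity.

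A finite family of nonnegative numbers is *thin* if its sum is at most $1/b$ after its $k$ largest members are deleted.

**Lemma 5.1 (Tail bound).** For a random family $(y_a)$ of nonnegative numbers, let $\Pi$ be the sum of $y_{a_1}\cdots y_{a_k}$ over ordered $k$-tuples of distinct indices. If $\mathbb E[\Pi]\le b^{-2k}$, then the family is thin with probability at least $1-n^{-2}$. This applies in particular if the $y_a$ are independent and $\sum_a\mathbb E[y_a]\le b^{-2}$.

*Proof.* If the family is not thin, deleting any $k$ or fewer members leaves a sum above $1/b$. Choosing the indices one at a time gives $\Pi>b^{-k}$. By Markov's inequality, this has probability at most $b^{-k}\le n^{-2}$. For independent members, $\mathbb E[\Pi]\le(\sum_a\mathbb E[y_a])^k$. ∎

For machines $i$ and $r$, let $w_{ir}$ be the largest $p_{ij}$ among jobs with $\sigma(j)=i$, $d_j\le\sqrt n$ and $r\in E_j$. Set $w_{ir}=0$ if there is no such job.

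**Lemma 5.2 (Typical predictions).** With probability $1-o(1)$, the prediction is regular, and the following families are thin for every machine $i$ used by $\sigma$:

- (a) the sizes $p_{ij}$ of the wrong jobs predicted on $i$ that do not have a busy class;
- (b) the sizes $p_{ij}$ of the wrong jobs with $\sigma(j)=i$;
- (c) the numbers $w_{ir}$ over damaged machines $r$.

*Proof.* The expected number of wrong jobs is at most $b^{-6}\sqrt n$. By (1), some busy machine is damaged with probability at most $b^{-3}\sqrt n\cdot b\rho=b^{-8}$. By independence, some wrong job is predicted on a damaged machine with probability at most $n\rho\cdot b\rho=b^{-11}$. This proves regularity.

Each of the three families has independent members, when absent members are counted as zeros. We bound their expected sums.

In (a), jobs with $d_j>\sqrt n$ contribute at most $\rho\sqrt n=b^{-6}$. Non-busy classes with $s\ge1/n$ contribute at most $(1+\log_2n)b^{-3}$, and the remaining classes at most $\rho$. In (b), the expected sum is at most $\rho$. In (c), we have $\sum_rw_{ir}\le\sqrt n\,L_i\le\sqrt n$, so the expected sum is at most $b\rho\sqrt n=b^{-5}$.

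All three totals are at most $b^{-2}$. Apply Lemma 5.1 and a union bound over the at most $n$ machines used by $\sigma$. ∎

### 5.2 Guarantees for the inner layer

**Theorem 5.3 (Inner-layer guarantee).** Fix $\gamma\in(0,1/2)$, a target $T$, and a schedule $\sigma$ with $C_{\max}(\sigma)\le T$. Given an $n^{-1/2-\gamma}$-noisy prediction of $\sigma$, the inner layer returns a schedule of makespan at most $(2-\delta)T$ with probability $1-o(1)$.

The theorem follows from Lemma 5.2 and the next three lemmas.

**Lemma 5.4 (Few wrong jobs survive).** With probability $1-o(1)$, the following holds for every machine $i$ used by $\sigma$. Apart from at most $k(k+1)$ jobs, the wrong residual jobs predicted on $i$ have total size at most $\delta$.

The full proof is in Appendix A. Its idea is that a wrong job stays unmatched only if a competitor takes its gap, and the score bounds the expected load of such jobs. The competitors themselves depend on the errors. Randomized retirement makes this dependence weak enough for Lemma 5.1 to apply.

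**Lemma 5.5 (Feasibility).** If the conclusions of Lemmas 5.2 and 5.4 hold, the LP is feasible.

*Proof.* Call a job *movable* if it is correct and was matched to a small slot or to the main slot of an undamaged machine. Starting from $\sigma$, shift a $1/k$ fraction of each movable job to the machine of its slot. Call the result $x$.

Each slot is filled at most $k$ times, so it receives mass at most 1. Through its small slots, a machine therefore receives load at most $2(1+\ln n)/b\le\delta$, made of jobs of size at most $\delta$.

If $i$ is undamaged, the wrong jobs with $\sigma(j)=i$ are small. By Lemma 5.2(b), their total size is at most $(k+1)/b\le\delta$. Hence $\widehat L_i\ge L_i-\delta$, and every job $j$ shifted through the main slot of $i$ satisfies
$$
L_i+p_{ij}\le1+\delta. \tag{5}
$$
It follows that all loads in $x$ are at most $1+2\delta$.

*Closed machines.* Suppose that $\sigma$ assigns to $i$ a job of size above $1-3\delta$. Disregarding this job and the exceptional jobs of Lemma 5.4 leaves residual load at most $3\delta+\delta$. Thus $i$ is open. Moreover, a closed machine has $\widehat L_i>4\delta$, so no job of size above $1-3\delta$ fits any of its slots. This proves (2).

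*Open machines.* Fix an open machine $i$, and write $p(\cdot)$ for total size on $i$. Let $D$ be the set of movable jobs that $\sigma$ assigns to $i$. Its other jobs under $\sigma$ are of three kinds.

- Wrong jobs. Apart from $k$ of them, their total size is at most $1/b$.
- Correct residual jobs. Apart from $k(k+1)+1$ of them, their total size is at most $4\delta$, since $i$ is open.
- Correct jobs matched to the main slot of a damaged machine $r$. Each such slot takes at most $k$ of them, each of size at most $w_{ir}$ on $i$. By Lemma 5.2(c), apart from $k^2$ jobs their total size is at most $k/b$.

Set aside the arrivals through small slots. The rest of $x$ on machine $i$ is a convex combination of vectors
$$
\mathbf 1_C+(1-1/k)\mathbf 1_D+\mathbf 1_F .
$$
Here $C$ consists of the exceptional jobs above and at most one arrival through the main slot, and $F$ consists of the remaining jobs of the three kinds. With $\kappa=2k^2+2k+2$, the bounds above and (5) give
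$$
|C|\le\kappa,\qquad p(F)\le5\delta,\qquad p(C)+p(D)+p(F)\le1+\delta .
$$
It suffices to check (3) and (4) for each such vector together with the small arrivals.

For (3), use $f(v)\le v+\delta/k$ on $C$ and $f(v)\le(1+1/k)v$ elsewhere. The left side is at most
$$
1+\delta+\frac{(\kappa+5)\delta}{k}+2\delta\ \le\ 1+(3k-1)\delta .
$$

For (4), the jobs of $F$ and the small arrivals contribute zero, because $5Q\delta+\beta<1$. The set $C$ contributes at most $q\,p(C)+\kappa\beta$. Let $G=\sum_{j\in D}g_q(p_{ij})$.

If $G=0$, the left side is an integer that is at most $q(1+\delta)+\kappa\beta<q+1$, so it is at most $q$.

Suppose that $G\ge1$. Since $g_q$ is integer-valued, $g_q(v)\le qv+\beta g_q(v)$ for all $v\ge0$. Hence $(1-\beta)G\le q\,p(D)$, and so $(1-1/k)G\le q\,p(D)-(1/k-\beta)$. The left side of (4) is then at most
$$
q+Q\delta+(\kappa+1)\beta-1/k\ \le\ q ,
$$
because both $Q\delta$ and $(\kappa+1)\beta$ are at most $1/(2k)$. ∎

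**Lemma 5.6 (Rounding).** Step 5 turns any feasible LP solution into a schedule of makespan at most $2-\delta$.

*Proof.* Fix a machine $i$, and let $a_1\ge a_2\ge\cdots$ be the largest sizes in its groups. Its final load is at most $\sum_ua_u$. For every nondecreasing function $g\ge0$,
$$
\sum_{u\ge2}g(a_u)\le\sum_jg(p_{ij})x_{ij},\qquad\text{with strict inequality if }g(a_1)>0. \tag{6}
$$
Indeed, group $u$ contributes at least $g(a_{u+1})$ to the right side, where this value is read as zero for the last group. It contributes strictly more if $g(a_u)>g(a_{u+1})$, which happens for some $u$ when $g(a_1)>0$.

If $i$ is closed, (2) and (6) bound its load by $(1-3\delta)+(1+2\delta)=2-\delta$.

Let $i$ be open, and suppose that $\sum_{u\ge2}a_u>1-\delta$. Applying (6) to $f$ and using (3) gives
$$
\sum_{u\ge2}\min\{a_u,\delta\}\le3k^2\delta .
$$
So the set $H=\{u\ge2:a_u\ge\delta\}$ satisfies $|H|\le3k^2$ and $\sum_{u\in H}a_u>1-(3k^2+1)\delta$.

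Dirichlet's theorem states that, for any $\ell$ reals and any positive integer $N$, some integer $q\in[1,N^\ell]$ multiplies each of them to within $1/N$ of an integer. Thus some $q\le Q$ puts every $qa_u$, $u\in H$, within $\beta$ of an integer. For these indices $g_q(a_u)\ge qa_u-\beta$. Therefore
$$
\sum_{u\ge2}g_q(a_u)\ \ge\ q-Q(3k^2+1)\delta-3k^2\beta\ >\ q-1 .
$$
The sum is an integer, so it is at least $q$. In particular $g_q(a_1)>0$, and the strict form of (6) contradicts (4). Hence the load is at most $a_1+1-\delta\le2-\delta$. ∎

**Interpretation.** LP rounding loses a factor near 2 only by adding a job of size near $T$ to a nearly full machine. Closed machines forbid such a job. On an open machine, all but constantly many jobs and a negligible load can be partly moved elsewhere. That freedom makes inequalities (3) and (4) valid, and they exclude the bad case.

### 5.3 Guarantees for the outer layer

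**Theorem 5.7 (Outer-layer guarantee).** Fix $\gamma\in(0,1/2)$. The algorithm runs in polynomial time and always returns a schedule of makespan at most $2\,\mathrm{OPT}$. Given an $n^{-1/2-\gamma}$-noisy prediction of any fixed optimal schedule, it returns, with probability $1-o(1)$, a schedule of makespan at most
$$
(2-\delta/2)\,\mathrm{OPT},\qquad\text{where }\delta=2^{-O(\gamma^{-2}\log(1/\gamma))}.
$$

*Proof.* The initial schedule gives the first bound. The targets do not depend on the prediction. Since $B/2\le\mathrm{OPT}\le B$, one of them satisfies $\mathrm{OPT}\le T\le(1+\delta/4)\mathrm{OPT}$. Apply Theorem 5.3 to this target, and use $(2-\delta)(1+\delta/4)\le2-\delta/2$. ∎

## 6 A matching lower bound

**Theorem 6.1 (Simulating the prediction).** Fix $\gamma\in(0,1/2)$, $\alpha\in[1,2)$, and a polynomial-time computable rate $\rho(n)\in[n^{-1/2+\gamma},1]$. Suppose that a randomized polynomial-time algorithm has the following guarantee for every instance and every optimal schedule: given that schedule under uniform noise of rate $\rho(n)$, it returns an $\alpha$-approximation with probability at least $2/3$. Then $R\|C_{\max}$ has a randomized polynomial-time $\alpha$-approximation without predictions.

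*Proof.* Take an instance $I$ with $n$ jobs and $m$ machines, and an integer target $T\ge1$. Let $M=\lceil(1200mn^2)^{1/(2\gamma)}\rceil$.

*Construction.* The instance $I'$ keeps the machines of $I$ and replaces each job $j$ by a gadget. Let $h=d_jM$.

- For each $i\in E_j$, create $M$ *carrier* jobs. Each has size $p_{ij}$ on $i$ and size $T$ on its own new machine, called its *seat*.
- Create $h-1$ further machines, called *ports*, and $h$ *relay* jobs. Each relay has size $T$ on every seat and every port of the gadget.

All other sizes are infinite. The number $n'$ of jobs satisfies $M\le n'\le2Mmn$. For $\rho=\rho(n')$, this gives
$$
\rho^2M\ \ge\ \frac{(n')^{2\gamma}}{2mn}\ \ge\ 600n. \tag{7}
$$

*From $I'$ to $I$.* In a schedule of makespan below $2T$, each seat or port holds at most one job. A gadget has $2h$ jobs and only $2h-1$ such machines, so some carrier runs on an original machine. Assigning $j$ there, for each $j$, gives a schedule of $I$ with no larger makespan.

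*From $I$ to $I'$.* Suppose that $I$ has a schedule $\sigma$ of makespan at most $T$. Independently in each gadget, pick one of the $M$ carriers for machine $\sigma(j)$ uniformly at random, and run it there. Keep the other carriers on their seats. Assign the relays to the ports and the vacated seat by a uniformly random bijection, and call the relay on the seat *special*.

This schedule has makespan $T$, so it is optimal for $I'$. Let $\mathbb P$ be the distribution of its noisy prediction.

*Simulation.* Define a distribution $\mathbb S$ without using $\sigma$. Put every carrier on its seat. In each gadget, pick a uniformly random special relay and assign the other relays to the ports by a uniformly random bijection. Apply uniform noise, except that the special relay is always redrawn. We show that $\mathbb P$ and $\mathbb S$ are close.

Consider one gadget. Reveal, in addition, which relays on ports were not redrawn, together with their ports. This information has the same law under both distributions, and revealing it cannot decrease their distance. Let $t$ be the number of other relays. Then $t-1\sim\mathrm{Bin}(h-1,\rho)$, so $\mathbb E[1/t]\le1/(h\rho)$.

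Condition on the revealed information. The special relay is uniform among the $t$ other relays. Under $\mathbb S$, these relays are independent and uniform on $2h-1$ machines, and each carrier independently appears off its seat with probability $\rho/2$.

Index these relays by $u$, and the carriers for $\sigma(j)$ by $a$. The likelihood ratio of $\mathbb P$ to $\mathbb S$ is
$$
\Lambda=\frac1{tM}\sum_{u,a}Y_{u,a}Z_a,\qquad Y_{u,a}=\rho+(1-\rho)(2h-1)\,\mathbf 1[u\text{ appears on the seat of }a].
$$
Here $Z_a=(2-\rho)/\rho$ if carrier $a$ appears off its seat, and $Z_a=\rho/(2-\rho)$ otherwise.

Under $\mathbb S$, all these variables have mean 1. The $Z_a$ are independent of each other and of the $Y_{u,a}$. Since $Y_{u,a}\le2h$ and $Z_a\le2/\rho$, we have $\mathbb E[Y_{u,a}^2]\le2h$ and $\mathbb E[Z_a^2]\le2/\rho$. For $(u,a)\ne(u',a')$ we have $\mathbb E[Y_{u,a}Y_{u',a'}]\le1$, because distinct relays are independent and one relay cannot appear on two seats. Expanding the square and averaging over $t$ gives
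$$
\mathbb E_{\mathbb S}[\Lambda^2]\ \le\ 1+\frac{2}{\rho M}\bigl(1+2h\,\mathbb E[1/t]\bigr)\ \le\ 1+\frac6{\rho^2M}.
$$

The $n$ gadgets are independent under both distributions. By (7), the full likelihood ratio has second moment at most $e^{1/100}$. By Cauchy–Schwarz, the total variation distance is at most $\frac12\sqrt{e^{1/100}-1}<1/10$.

*The prediction-free algorithm.* Run the assumed algorithm on $I'$ with a sample from $\mathbb S$. If $T\ge\mathrm{OPT}(I)$, then with probability above $1/2$ we obtain a schedule of $I$ with makespan at most $\alpha T$. Success can be checked, so repetition makes the failure probability exponentially small. Binary search then finds, with high probability, a successful target $T\le\mathrm{OPT}(I)$. ∎

Theorem 1 of Azar et al. (2026) states that, under randomized Almost-ETH, $R\|C_{\max}$ has no randomized polynomial-time $(2-\varepsilon)$-approximation for any fixed $\varepsilon>0$. Lenstra et al. (1990) proved that every ratio below $3/2$ is NP-hard. We obtain the following.

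**Corollary 6.2 (Above the threshold).** Under randomized Almost-ETH, no algorithm as in Theorem 6.1 exists for any $\alpha<2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none exists for any $\alpha<3/2$.

**Interpretation.** A real assignment leaves two marks: a carrier appears on an original machine, and a relay appears on its seat. Noise forges both marks at about $\rho^2M$ seats per machine–job pair. Above the birthday bound, the forgeries hide the real assignment. The lower bound also covers predictions projected onto heavy assignments, since the reduction can compute that projection.

## 7 Conclusion

Under randomized Almost-ETH, a predicted schedule with independent uniform noise helps to beat the factor 2 at noise rate $n^{-1/2-\gamma}$, and does not help at rate $n^{-1/2+\gamma}$. Two questions remain. What is the largest noise rate that still permits ratio $1+\varepsilon$? And can the factor 2 be beaten when the predictor abstains on a constant fraction of the jobs at random but never names a wrong machine?

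## A Full proof of Lemma 5.4

A *history* is a nested sequence $\mathcal A=(\mathcal A_1,\dots,\mathcal A_{k+1})$ that starts with the set of busy classes. A prediction $\psi$ and a history determine all sets and scores in Step 2. Write $\Pr[\psi,\mathcal A]$ for the probability that the prediction is $\psi$ and the algorithm produces $\mathcal A$. We compare runs with different predictions and the same history.

Each job of $R_t$ has at most $\sqrt n$ eligible machines, and each machine holds at most $b$ exposed jobs. Hence
$$
|X_t|\le b\sqrt n\,|R_t|. \tag{8}
$$

### A.1 Correcting one job

**Lemma A.1 (Stability).** Let $\psi$ arise from $\psi'$ by correcting one wrong job $j$ with $\psi'(j)\ne\bot$. For every history and every round $t$,
$$
\sum_{c\in\mathcal A_t}|z_{c,t}(\psi)-z_{c,t}(\psi')|\le5kb^{-2}.
$$
Moreover, $\Pr[\psi',\mathcal A]\le(2\rho/d_j)\Pr[\psi,\mathcal A]$.

*Proof.* Track the symmetric difference of the waiting sets in the two runs. Initially it has at most one element.

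A slot with the same capacity in both runs cannot enlarge this difference. To see this, suppose that it acts differently in the two runs, and consider the earliest job in its preference order that it takes in either run. That job is not waiting in the other run, so removing it shrinks the difference by one. The action in the other run adds at most one element.

At most two slots have different capacities, and each adds at most two elements per round. Retirement adds at most the job $j$. Thus the two sets $R_t$ differ in at most $5k-4$ jobs. Only two machines have different predicted jobs, so the two sets $X_t$ differ in at most
$$
(5k-4)b\sqrt n+4b\le5kb\sqrt n
$$
jobs. Each job contributes at most $b^3\rho$ to all scores together. This gives the first claim.

For $z\ge1/b$, the logarithms of both $e^{-z}$ and $1-e^{-z}$ are $b$-Lipschitz. Multiplying over classes and rounds gives
$$
\Pr[\mathcal A\mid\psi']\le e^{5k^2/b}\Pr[\mathcal A\mid\psi].
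$$
By independence, $\Pr[\psi']\le\frac{\rho/d_j}{1-\rho}\Pr[\psi]$. For large $n$, these two bounds imply the second claim. ∎

### A.2 Why a wrong job stays unmatched

Give each small job a *home*. If it is the $a$-th largest small job on its machine under $\sigma$, its home is small slot $\lceil a/b\rceil$ of that machine. Its size is at most $\min\{1/b,1/a\}$, so it fits its home. Each slot is the home of at most $b$ jobs.

A job is *threatened in round $t$* if it belongs to $X_t$, or if it is small and its home is filled in round $t$. There are at most $b|R_t|$ jobs of the second kind.

**Lemma A.2.** Fix a history and a round $t$. Let $\psi'$ be regular, and let $S$ be a set of wrong jobs contained in $U_t(\psi')$. Let $\psi$ arise by correcting all jobs of $S$. Then every job of $S$ is threatened in round $t$ of the run on $\psi$.

*Proof.* Under $\psi'$, the jobs of $S$ are predicted on busy machines, which have no main slots. Every slot therefore has at least as much capacity under $\psi'$ as under $\psi$. Also, no job of $S$ is matched under $\psi'$ in the first $t$ rounds.

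Let $J$ and $J'$ be the waiting sets at the same moment of the runs on $\psi$ and $\psi'$. We claim that $J'\setminus S\subseteq J$ throughout the first $t$ rounds. This holds initially, and retirement preserves it.

Suppose that a slot takes a job $y\in J'\setminus S$ under $\psi$. Then $y$ also fits under $\psi'$, so the slot takes some job $y'$ there. We have $y'\notin S$, and hence $y'\in J$. Both jobs are waiting in both runs, and the slot's preference order is the same. Thus $y=y'$, which proves the claim.

Now let $j\in S$ and $r=\sigma(j)$.

If $j$ is small, it fits its home but stays unmatched under $\psi'$. So in round $t$ its home takes a job outside $S$. By the claim, that job is also waiting under $\psi$, where the slot has the same capacity. Thus the home is filled under $\psi$.

If $j$ is large, then $r$ is damaged under $\psi'$. By regularity, $r$ is not busy and holds no wrong job, so $j$ fits its main slot. In round $t$, that slot therefore takes a job outside $S$. By the claim, this job belongs to $R_t(\psi)$, and $r$ is eligible for it. Under $\psi$, machine $r$ holds only correct jobs, including $j$, so its load is at most 1. Hence $j\in X_t(\psi)$. ∎

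### A.3 Completing the proof

Write $\mathbf 1_{\rm reg}$ for the indicator that the prediction is regular.

**The process finishes.** Define
$$
W_t=\sum_{c\in\mathcal A_t}\frac2{s_c}+\bigl|\{j\in R_t: j\text{ is wrong}\}\bigr| .
$$
At most $2/s_c$ correct jobs have class $c$, so $|R_t|\le W_t$. For regular predictions, (1) gives $|R_t|\le W_1\le\sqrt n$.

A class survives round $t$ with probability at most $z_{c,t}$. Given the prediction and the earlier rounds, (8) bounds the expectation of the first term of $W_{t+1}$ by
$$
W_t/b+2b^3\rho|X_t|\ \le\ (b^{-1}+2b^{-2})W_t .
$$

For the second term, apply Lemmas A.1 and A.2 with $S=\{j\}$, and sum over the at most $d_j$ wrong machines for $j$. This gives
$$
\Pr[\text{regular},\ j\text{ wrong},\ j\in U_t]\ \le\ 2\rho\,\Pr[\text{regular},\ j\text{ threatened in round }t].
$$
At most $2b\sqrt n\,W_t$ jobs are threatened. So the second term contributes at most $4b^{-5}\,\mathbb E[\mathbf 1_{\rm reg}W_t]$. Altogether,
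$$
\mathbb E[\mathbf 1_{\rm reg}W_{t+1}]\le(2/b)\,\mathbb E[\mathbf 1_{\rm reg}W_t].
$$
It follows that $\mathbb E[\mathbf 1_{\rm reg}|R_{k+1}|]\le\sqrt n\,(2/b)^k=o(1)$. Hence $R_{k+1}=\emptyset$ with probability $1-o(1)$.

**Classes retire with low scores.** By (1), the probability that some class retires with score above $2\ln n$ is at most $k\sqrt n\cdot n^{-2}=o(1)$.

**Low scores are reliable.** Fix a machine $i$ and a round $t$. If the prediction is regular, let $V_{i,t}$ consist of the wrong jobs in $U_t$ that are predicted on $i$ and whose class has score at most $2\ln n$ in round $t$. Otherwise let $V_{i,t}=\emptyset$. We apply Lemma 5.1 to the sizes $(p_{ij})_{j\in V_{i,t}}$.

Consider an outcome $(\psi',\mathcal A)$ and an ordered $k$-tuple $S$ of distinct jobs in $V_{i,t}$. Correct these jobs to obtain the regular prediction $\psi$. Since $i$ is fixed, $\psi$ and $S$ determine $\psi'$. Applying Lemma A.1 $k$ times shows that each score changes by at most 1, and that
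$$
\Pr[\psi',\mathcal A]\le\Pr[\psi,\mathcal A]\prod_{j\in S}\frac{2\rho}{d_j}.
$$

Let $\Theta(\psi,\mathcal A)$ be the set of jobs $j$ that are threatened in round $t$ and for which $(i,j)$ lies in a class $c\in\mathcal A_t$ with $z_{c,t}(\psi)\le2\ln n+1$. By Lemma A.2, all jobs of $S$ belong to this set. Therefore
$$
\mathbb E[\Pi]\ \le\sum_{\psi\text{ regular},\ \mathcal A}\Pr[\psi,\mathcal A]\Biggl(\sum_{j\in\Theta(\psi,\mathcal A)}\frac{2\rho\,p_{ij}}{d_j}\Biggr)^{k}.
$$

By the definition of the score, the exposed jobs contribute at most $2b^{-3}(2\ln n+1)$ to the inner sum for each of the at most $1+\log_2n$ busy classes of $i$. There are at most $b\sqrt n$ other threatened jobs, and they contribute at most $2b^{-5}$. For large $n$, the inner sum is thus at most $b^{-2}$, and $\mathbb E[\Pi]\le b^{-2k}$.

By Lemma 5.1 and a union bound, with probability $1-o(1)$ the sizes in $V_{i,t}$ are thin for all rounds and all machines used by $\sigma$.

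**Combining the bounds.** Assume the three events above and the conclusion of Lemma 5.2. Consider a wrong residual job predicted on a machine $i$ used by $\sigma$. If it has no busy class, it belongs to the family of Lemma 5.2(a). Otherwise it was unmatched in the round $t$ in which its class retired, so it belongs to $V_{i,t}$.

These jobs are therefore covered by $k+1$ thin families. Deleting at most $k(k+1)$ of them leaves total size at most $(k+1)/b\le\delta$. ∎

## B A near-optimal variant for fewer errors

**Theorem B.1.** Fix $\varepsilon\in(0,1)$, and let $\rho n=o(n^{1/7})$. There is a deterministic polynomial-time algorithm that, given a $\rho$-noisy prediction of a fixed optimal schedule $\sigma$, returns a $(1+\varepsilon)$-approximation with probability $1-o(1)$.

*Proof.* Use the outer layer with grid ratio $1+\varepsilon/8$. It then suffices to reach makespan $1+3\varepsilon/4$ for a fixed target $T=1\ge\mathrm{OPT}$.

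Place each job predicted as $\bot$ alone on a dummy machine, where it has size 2. Let $N=n^{1/7}$. A machine is *overloaded* if its predicted load exceeds 1, in which case it holds a wrong job. A job is *relevant* if it is predicted on an overloaded machine and has size above $1/N$ there. It is *narrow* if $d_j\le N^2$.

The algorithm has three steps. In Steps 2 and 3, it ignores the arrivals from Step 1, and each real machine $r$ may receive one job, of size at most $1-\widehat L_r$.

1. Move each relevant job that has size at most $N^{-2}$ on some machine to that machine.
2. For each overloaded machine $i$, consider the machines that are not eligible for any narrow relevant job predicted outside $i$. Match the remaining narrow relevant jobs of $i$ to these machines so as to remove the most load. Execute the matching only if the load of $i$ is then at most $1+\varepsilon/4$. Different machines $i$ use disjoint destinations.
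3. By bipartite matching, move one job from each machine whose load still exceeds $1+\varepsilon/4$ to an unused machine, so that its load drops to at most $1+\varepsilon/4$.

For a wrong job $j'$, define a set $B(j')$ of machines. It contains $\sigma(j')$ and the predicted machine $i'$ of $j'$. It also contains all eligible machines of every narrow job that either equals $j'$ or is assigned to $i'$ by $\sigma$ with size above $1/N$. This set depends only on $\widehat\phi(j')$ and has $O(N^3)$ elements.

The following events hold with probability $1-o(1)$.

- (i) At most $\varepsilon N/4$ jobs are wrong. This follows from Markov's inequality.
- (ii) No wrong job that is not narrow shares its predicted machine with another wrong job. The failure probability is at most $(\rho n)^2/N^2$.
- (iii) No two distinct wrong jobs $j,j'$ satisfy $p_{\sigma(j),j}>N^{-2}$ and $\sigma(j)\in B(j')$. The failure probability is at most $\rho n\cdot O(N^3)\cdot N^2\rho=O((\rho n)^2/N^2)$.

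By (i), there are at most $\varepsilon N^2/2$ relevant jobs, so Step 1 adds load at most $\varepsilon/2$. Also, the wrong jobs on an overloaded machine that are not relevant have total size at most $\varepsilon/4$.

Let $j$ be a relevant wrong job that was not moved in Step 1. Then $p_{\sigma(j),j}>N^{-2}$. By (iii), the machines $\sigma(j)$ are distinct for distinct such jobs and hold no wrong job, so each $j$ fits on $\sigma(j)$. Also by (iii), $\sigma(j)$ is not eligible for any narrow relevant job predicted on a machine other than that of $j$.

Step 2 therefore succeeds on every overloaded machine whose wrong jobs are all narrow. By (ii), each machine left for Step 3 has exactly one wrong job $j$. This job is relevant and has not moved, and $\sigma(j)$ is still unused. So the matching in Step 3 exists.

All dummy machines end up empty, and every load is at most $1+\varepsilon/4+\varepsilon/2$. ∎

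## C Limitations

Theorem 5.7 locates a threshold and is not a practical algorithm: its constant $\delta$ is tiny, and its analysis needs very large $n$. Both algorithms use predictions for short jobs as well as heavy ones, and both rely on independent errors spread over the eligible machines. The lower bound uses instances with many optimal schedules, and applies to algorithms that must work whichever of them is predicted. We do not settle noise rates $n^{-1/2\pm o(1)}$, and we do not claim that the exponent $1/7$ is optimal.
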